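\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage,cite,dsfont}

\def\d{\,\textnormal{d}}
\def\Tmin{T_{\rm min}}
\def\Tmax{T_{\rm max}}
\def\gopt{\gamma_{\rm opt}}
\def\glin{\gamma_{\rm lin}}
\def\Z{\mathcal{Z}}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}

\begin{document}

\title{Existence of $L_1/\ell_1$-to-$L_1/\ell_1$ interval observers for linear impulsive and switched systems, and the price of linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A necessary and sufficient condition is obtained for a linear impulsive or switched system to admit an interval observer with a finite hybrid $L_1/\ell_1$-gain: the trajectories that produce no measurement must have a finite gain. No dwell-time, detectability or positivity assumption is made. Under this condition, a linear observer that learns the impulse and switching times only as they occur is optimal among all observers up to a factor depending on the state dimension $n$ alone. This factor is then shown to grow at least linearly in $n$. For every nondegenerate dwell-time range and every $n\ge21$, there is a stable impulsive system for which the intersection of two linear interval observers has gain at most one, while every single linear interval observer, of any order, has gain at least $(n-20)/7$. Finally, for sampled systems with process noise on every state, the loss is at most logarithmic in a condition number, and this order is attained.
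\end{abstract}

\section{Introduction}

An interval observer \cite{Gouze} turns known bounds on the disturbances into guaranteed bounds on the state. For linear impulsive and switched systems, Briat \cite{Briat} proposed to assess such observers through a hybrid $L_1/\ell_1$-gain and gave convex sufficient design conditions under dwell-time constraints. That paper notes that its observer may fail to exist, suggests richer structures and changes of variables as remedies, and asks whether the $L_\infty/\ell_\infty$ problem can be treated in the same way.

Many richer structures are available, including time-varying coordinates \cite{Mazenc}, internally positive realizations \cite{Cacace}, immersions in a higher dimension \cite{Dinh}, additional gains \cite{Khajenejad} and convolution formulas for the width \cite{Bako}. They rely on observability, detectability or the feasibility of a design program. For a linear plant, they all produce bounds that are \emph{linear} in the measurements and in the disturbance bounds. Nonlinear observers have been obtained by intersecting linear ones \cite{Bernard,Bako}. To our knowledge, it has not been determined how much can be gained in this way over the best linear observer, nor exactly when any observer with a finite gain exists.

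This paper addresses both questions. Let $\gopt$ and $\glin$ be the infimal gains of arbitrary and of linear interval observers, and let $\gamma_0$ be the gain of the system along the trajectories whose measured output is zero. The first result, Theorem \ref{th:exist}, is
\begin{equation}\label{eq:main}
  \gamma_0\le\gopt\le\glin\le C_n\gamma_0,
\end{equation}
where $C_n=2^{O(n^2)}$ depends on nothing but the state dimension. Hence $\gamma_0<\infty$ is the exact existence condition, and nonlinearity is never needed for existence. The second result, Theorem \ref{th:gap}, shows that nonlinearity is needed for performance: the ratio $\glin/\gopt$, which we call the \emph{price of linearity}, can be at least $(n-20)/7$. No linear structure or change of variables can therefore remove the conservatism, even up to an absolute constant. The third result, Theorem \ref{th:log}, gives the exact worst-case order of the price in terms of a condition number for sampled systems. For sampled systems, the price disappears when the impulse times are known in advance or when the $\ell_\infty$-gain is used. The $\ell_1$ and $\ell_\infty$ design problems are thus of different natures.

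Several earlier results are related. For one linear functional and fixed symmetric convex bounds, a linear estimate is minimax \cite{Micchelli}. That estimate changes with the bounds, however, and the bounds are inputs here. In Hilbert spaces, Arveson's distance formula \cite{Arveson} identifies the best causal estimation gain with the gain along zero-output trajectories, and \eqref{eq:main} may be viewed as an $L_1$ counterpart of it. Nonlinear controllers are known to improve on linear ones in peak-to-peak control \cite{Stoorvogel}. Two ideas below come from online load balancing: the halving adversary of \cite{Azar} and the exponential potential of \cite{Aspnes}. The induction in Section \ref{sec:exist} is in the spirit of the length-independent decompositions in \cite{Simon,Lee}, but uses neither result.

\noindent\textbf{Notations.} For a vector $v$, $|v|$ is its $1$-norm, $|v|_\infty$ is its maximum norm and $\abs(v)$ is the vector of the absolute values of its entries. Vector inequalities hold entrywise, $\mathds{1}$ is a vector of ones and $1_P$ is the indicator function of the set $P$. The left limit of a function $\theta$ at $s$ is $\theta(s^-)$, with $\theta(0^-):=0$.

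\noindent\textbf{Outline.} The problem is stated in Section \ref{sec:preliminary}. Section \ref{sec:exist} proves the existence theorem, Section \ref{sec:gap} the lower bound and Section \ref{sec:sampled} the results on sampled systems.

\section{Preliminaries on interval observers}\label{sec:preliminary}

We consider systems of the form
\begin{equation}\label{eq:syst}
\begin{array}{rclcrcl}
  \dot{x}(t)&=&Ax(t)+E_cw_c(t),&\quad& x(t_k^+)&=&Jx(t_k)+E_dw_d(k),\\
  y_c(t)&=&C_cx(t)+F_cw_c(t),&& y_d(k)&=&C_dx(t_k)+F_dw_d(k),\\
  z_c(t)&=&M_cx(t),&& z_d(k)&=&M_dx(t_k),
\end{array}
\end{equation}
where the state $x\in\mathbb{R}^n$ is left-continuous and $x(0)=0$. The signals $w$, $y$ and $z$ are the disturbances, the measurements and the outputs to be framed. An uncertain initial state can be modeled by a first impulse. The impulse times $0<t_1<t_2<\cdots$, if any, have no finite accumulation point, and $T_k:=t_{k+1}-t_k$ with $t_0:=0$. The matrices on the left may be measurable, locally bounded functions of $t$, and those on the right may depend on $k$.

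A \emph{schedule} is a choice of the impulse times and of these matrix functions. Its restriction to $[0,t]$ is its \emph{history} at time $t$. A \emph{system} is any set of schedules with common dimensions. Impulsive and switched systems under range, minimum or average dwell-time, or under no constraint, are special cases.

For a given schedule, let $\mu$ be the Lebesgue measure plus a unit mass at each impulse time. We set $w(t_k):=w_d(k)$ and $w(t):=w_c(t)$ at all other times, and define $y$ and $z$ likewise. We write
\[
 \|w\|_I:=\int_I|w|\d\mu,\qquad \|w\|_t:=\|w\|_{[0,t)},\qquad \|w\|:=\|w\|_{[0,\infty)}=\|w_c\|_{L_1}+\|w_d\|_{\ell_1}.
\]
The responses to the input $w$ are denoted by $x^w$, $y^w$ and $z^w$.

\begin{define}\label{def:obs}
An interval observer computes two vectors $z^-(t)$ and $z^+(t)$ from the history at time $t$ and from the restrictions to $[0,t)$ of the measurement $y$ and of two locally integrable bounds $w^-\le w^+$. It must satisfy $z^-(t)\le z^w(t)\le z^+(t)$ for every $w$ such that $w^-\le w\le w^+$ and $y^w=y$ on $[0,t)$, and the width $z^+-z^-$ must be measurable in $t$. Its gain is the least $\gamma\in[0,\infty]$ such that
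\begin{equation}\label{eq:gain}
  \|z^+-z^-\|\le\gamma\|w^+-w^-\|
\end{equation}
for all schedules and all consistent data. It is linear if, for each history, $z^-(t)$ and $z^+(t)$ are linear functions of $(y,w^-,w^+)$.
\end{define}

A linear observer may have any order and may depend on the history in any way. The observers of \cite{Briat} are linear, and adding the two one-sided gain inequalities of that paper gives \eqref{eq:gain}. Let $\gopt$ and $\glin$ be the infima of the gain over all observers and over the linear ones.

\begin{problem}
Characterize the systems for which $\gopt$, or $\glin$, is finite, and determine how large $\glin/\gopt$ can be.
\end{problem}

\begin{define}
The space of inputs that are silent up to time $t$ is
\[
 \Z_t:=\{w\in L_1(\mu):\ \|y^w\|_t=0\}.
\]
The silent gain $\gamma_0$ is the supremum of $\|z^w\|_{[0,t]}$ over all schedules, all $t\ge0$ and all $w\in\Z_t$ with $\|w\|_t\le1$.
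\end{define}

Suppose that an observer receives $y=0$ and $w^\pm=\pm\delta$. It cannot distinguish a silent input from its opposite, and so
\begin{equation}\label{eq:silent}
  \tfrac12\big(z^+(t)-z^-(t)\big)\ge\abs(z^w(t))\quad\text{for all }w\in\Z_t\text{ with }\abs(w)\le\delta.
\end{equation}
Applying this at all times $s\le t$, with $w\in\Z_t$ vanishing on $[t,\infty)$ and $\delta=\abs(w)$, gives
\begin{equation}\label{eq:easy}
  \gamma_0\le\gopt\le\glin .
\end{equation}

\section{Existence of $L_1/\ell_1$-to-$L_1/\ell_1$ interval observers}\label{sec:exist}

We aim at an estimate $|z^w(t)|\le\int_{[0,t)}\phi(t,s)|w(s)|\d\mu(s)$ on $\Z_t$, where $\phi(t,\cdot)$ is chosen causally and each past instant $s$ is charged a bounded total amount. The difficulty is that the $n$ directions of the state may be forgotten at unrelated and varying speeds. We deal with one direction at a time.

\subsection{Kernels and persistent intervals}

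\begin{define}
A kernel assigns to each schedule a function $\phi(t,s)\ge0$, $0\le s<t$, which is nondecreasing in $s$, bounded on bounded sets and jointly measurable (Lebesgue in $t$, Borel in $s$), in such a way that $\phi(t,\cdot)$ depends only on the history at time $t$. Its load is the supremum of $\int_{(s,\infty)}\phi(t,s)\d\mu(t)$ over all schedules and all $s\ge0$. Its residual is
\[
  \rho_\phi(t):=\sup\Big\{|z^w(t)|-\int_{[0,t)}\phi(t,s)|w(s)|\d\mu(s):\ w\in\Z_t,\ \|w\|_t\le1\Big\}.
\]
\end{define}

The residual is nonnegative, locally bounded and measurable\footnote{On a complete $\sigma$-finite measure space, the supremum of a jointly measurable function over a multifunction with measurable graph and values in a Polish space is measurable \cite[Lemma III.39]{Castaing}. Here $L_1(\mu)$ is separable, and the functions defining the objective and the constraints are measurable in $t$ and continuous in $w$. The same fact applies to the functions $\alpha_i$ in the proof of Theorem \ref{th:exist}.}, and $\rho_\phi(t)$ depends only on the history at time $t$. By homogeneity,
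\begin{equation}\label{eq:dom}
  |z^w(t)|\le\int_{[0,t)}\big(\phi(t,s)+\rho_\phi(t)\big)|w(s)|\d\mu(s),\qquad w\in\Z_t.
\end{equation}
We equip the subspace $\{x^w(t):w\in\Z_t\}$ of $\mathbb{R}^n$ with the norm
\[
 q_t(x):=\inf\{\|w\|_t:\ w\in\Z_t,\ x^w(t)=x\}.
\]

\begin{define}
For a given schedule, an interval $[a,b]$, $a\le b$, is $m$-persistent if there exist $v_1,\ldots,v_m\in\Z_b$ such that, with $v^u:=\sum_iu_iv_i$,
\begin{equation}\label{eq:pers}
  \sum_{i=1}^m\|v_i\|_b\le3^m-1\quad\text{and}\quad q_s\big(x^{v^u}(s)\big)\ge|u|_\infty\quad\text{for all }u\in\mathbb{R}^m,\ s\in[a,b].
\end{equation}
Every interval is $0$-persistent.
\end{define}

The next lemma states that, as long as no further direction persists, every silent trajectory is attracted to the span of the persistent ones.

\begin{lemma}\label{lem:contract}
Let $v_1,\ldots,v_m$ satisfy \eqref{eq:pers}. Let $t\in[a,b]$ and $w\in\Z_t$ with $\|w\|_t\le1$, and define
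\[
  f:=|w|+2\sum_{i=1}^m|v_i|,\qquad D(s):=\min_{u\in\mathbb{R}^m}q_s\big(x^w(s)-x^{v^u}(s)\big)\le1,\quad s\in[a,t].
\]
The following statements hold for $a\le s\le s'\le t$.
\begin{enumerate}[(a)]
\item For each $\epsilon>0$, there are $u$ with $|u|_\infty\le2$ and $\tilde w\in\Z_t$ such that $\|\tilde w\|_s\le D(s)+\epsilon$, $|\tilde w|\le f$ on $[s,t)$, and $x^{\tilde w}=x^w-x^{v^u}$ on $[s,t]$.
\item $D(s')\le D(s)+\|f\|_{[s,s')}$.
\item If $[s,s']$ is not $(m+1)$-persistent, then $D(s')\le\frac12D(s)+\frac32\|f\|_{[s,s')}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ attain $D(s)$. By \eqref{eq:pers}, $|u|_\infty\le q_s(x^w(s))+D(s)\le2$. On $[0,s)$, let $\tilde w$ be a silent input of norm at most $D(s)+\epsilon$ that reaches $x^w(s)-x^{v^u}(s)$. From time $s$ on, let $\tilde w=w-v^u$. This proves (a). With $N:=D(s)+\epsilon+\|f\|_{[s,s')}$, we then have $D(s')\le\|\tilde w\|_{s'}\le N$, which proves (b).

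For (c), suppose that $D(r)\ge N/2$ for all $r\in[s,s']$, and let $v_0:=2\tilde w/N$. Then $\|v_0\|_{s'}\le2$, and the $q_r$-distance from $x^{v_0}(r)$ to the span of $x^{v_1}(r),\ldots,x^{v_m}(r)$ is $2D(r)/N\ge1$. Consequently, any vector $X=c_0x^{v_0}(r)+3x^{v^c}(r)$ with $c_0\in\mathbb{R}$ and $c\in\mathbb{R}^m$ satisfies
\[
  |c_0|\le q_r(X)\quad\text{and}\quad 3|c|_\infty\le q_r(X)+2|c_0|\le3q_r(X).
\]
The inputs $v_0,3v_1,\ldots,3v_m$ have total norm at most $2+3(3^m-1)=3^{m+1}-1$ on $[0,s')$. They make $[s,s']$ an $(m+1)$-persistent interval, a contradiction. Hence $D(r)<N/2$ for some $r\in[s,s']$, and (b) gives $D(s')\le N/2+\|f\|_{[s,s')}$. It remains to let $\epsilon\to0$.
\end{proof}

\subsection{Removing one direction}

We say that $\mathsf{H}(m,K)$ holds if there is a kernel $\phi$ of load at most $K$ such that $\|\rho_\phi\|_{[a,b]}<K$ for every schedule and every $m$-persistent interval $[a,b]$.

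\begin{proposition}\label{prop:step}
If $K\ge\gamma_0$ and $\mathsf{H}(m+1,K)$ holds, then $\mathsf{H}(m,34\cdot3^mK)$ holds.
\end{proposition}
\begin{proof}
Let $\phi$ be given by $\mathsf{H}(m+1,K)$ and write $\rho:=\rho_\phi$. Define a clock and a crossing time by
\[
  \theta(s):=\frac1K\|\rho\|_{[0,s]},\qquad \tau(t):=\inf\{s\in[0,t):\ \phi(t,s)\ge\rho(t)\},
\]
with $\tau(t):=t$ if the set is empty. The function $\theta$ is nondecreasing and right-continuous. The function $\tau$ is measurable, since the infimum can be taken over rational $s$. Set
\begin{equation}\label{eq:psi}
  \psi(t,s):=\rho(t)\min\big\{1,2^{\theta(s)-\theta(\tau(t))}\big\},\qquad \phi':=\phi+6\psi .
\end{equation}
Then $\phi'$ is a kernel. In particular it is causal: persistent intervals, which may depend on the future, appear only in the analysis. For $a\le t$, let $\psi(t,a^-)$ be the first expression in \eqref{eq:psi} with $\theta(a^-)$ in place of $\theta(s)$.

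\emph{Step 1: the load.} Fix $s\ge0$ and $\lambda>0$, and let $r_\lambda\in(s,\infty]$ be the first time at which $\theta\ge\theta(s)+\lambda$. Consider the times $t>s$ for which $\theta(\tau(t))<\theta(s)+\lambda$, that is, $\tau(t)<r_\lambda$. We claim that the integral of $\rho$ over these times is at most $(\lambda+1)K$.

The times $t<r_\lambda$ contribute at most $\lambda K$ by the definition of $\theta$. If $r_\lambda$ is finite and $r<r_\lambda$, the times $t\ge r_\lambda$ with $\tau(t)<r$ satisfy $\rho(t)\le\phi(t,r)$, so they contribute at most $K$. Letting $r\uparrow r_\lambda$ proves the claim.

Since $\min\{1,2^{-c}\}=\int_0^\infty 1_{\{c<\lambda\}}2^{-\lambda}\ln2\d\lambda$ and $1+1/\ln2<5/2$, we obtain the first of the inequalities
\begin{equation}\label{eq:load}
  \int_{(s,\infty)}\psi(t,s)\d\mu(t)\le\tfrac52K,\qquad \int_{[a,\infty)}\psi(t,a^-)\d\mu(t)\le\tfrac52K.
\end{equation}
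The second follows in the same way, with $\theta(a^-)$ and $t\ge a$ replacing $\theta(s)$ and $t>s$. The load of $\phi'$ is therefore at most $16K$.

\emph{Step 2: decay along the clock.} Let $[a,b]$ be $m$-persistent, and let $v_i,t,w,f,D$ be as in Lemma \ref{lem:contract}. We show that
\begin{equation}\label{eq:decay}
  D(r)\le2\cdot2^{\theta(a^-)-\theta(r)}+3\int_{[a,r)}2^{\theta(s)-\theta(r)}f(s)\d\mu(s),\qquad r\in[a,t].
\end{equation}
Let $N$ be the number of positive integers smaller than $\theta(r)-\theta(a^-)$. Put $s_0:=r$ and $s_i:=\min\{s:\theta(s)\ge\theta(r)-i\}$ for $1\le i\le N$. Then $a\le s_N\le\cdots\le s_0$ and $\theta(s_{i-1})-\theta(s_i^-)\ge1$. Thus $\|\rho\|_{[s_i,s_{i-1}]}\ge K$, and the interval $[s_i,s_{i-1}]$, which may be a single point, is not $(m+1)$-persistent. Statements (b) and (c) of Lemma \ref{lem:contract} give
\[
  D(r)\le2^{-N}\big(1+\|f\|_{[a,s_N)}\big)+3\sum_{i=1}^N2^{-i}\|f\|_{[s_i,s_{i-1})}.
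\]
We have $2^{-N}\le2\cdot2^{\theta(a^-)-\theta(r)}$, and $2^{-i}\le2^{\theta(s)-\theta(r)}$ for $s\ge s_i$. This proves \eqref{eq:decay}.

\emph{Step 3: the new residual.} Write $\tau=\tau(t)$ and assume first that $\tau\ge a$. Take $\tilde w$ from Lemma \ref{lem:contract}(a) with $s=\tau$, apply \eqref{eq:dom} to it and let $\epsilon\to0$. As $\phi(t,s)\le\rho(t)$ for $s<\tau$, we get
\[
  |z^w(t)|\le2\sum_i|z^{v_i}(t)|+2\rho(t)D(\tau)+\int_{[\tau,t)}\big(\phi(t,s)+\rho(t)\big)f(s)\d\mu(s).
\]
For $s\ge\tau$ we have $\psi(t,s)=\rho(t)$. Moreover, \eqref{eq:decay} gives
\[
  2\rho(t)D(\tau)\le4\psi(t,a^-)+6\int_{[a,\tau)}\psi(t,s)f(s)\d\mu(s).
\]
The two integrals add up to at most $\int_{[0,t)}\phi'(t,s)f(s)\d\mu(s)$. Substituting the definition of $f$ and taking the supremum over $w$ yields
\begin{equation}\label{eq:res}
  \rho_{\phi'}(t)\le2\sum_i|z^{v_i}(t)|+4\psi(t,a^-)+2\sum_i\int_{[0,t)}\phi'(t,s)|v_i(s)|\d\mu(s).
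\end{equation}
If $\tau<a$, then $\rho_{\phi'}(t)\le\rho(t)=\psi(t,a^-)$, so \eqref{eq:res} holds in this case too. We integrate it over $t\in[a,b]$, using the definition of $\gamma_0$, \eqref{eq:pers} and Step 1:
\[
  \|\rho_{\phi'}\|_{[a,b]}\le2\gamma_0(3^m-1)+10K+32K(3^m-1)<34\cdot3^mK.
\]
Since $16K\le34\cdot3^mK$, the proof is complete.
\end{proof}

\subsection{Existence result}

\begin{theorem}\label{th:exist}
For every system \eqref{eq:syst} of dimension $n$, we have
\[
  \gamma_0\le\gopt\le\glin\le C_n\gamma_0,\qquad C_n:=2n\cdot34^n\cdot3^{n(n+1)/2}.
\]
In particular, the following statements are equivalent:
\begin{enumerate}[(a)]
\item The silent gain $\gamma_0$ is finite.
\item The system has an interval observer with a finite $L_1/\ell_1$-gain.
\item The system has a linear interval observer with a finite $L_1/\ell_1$-gain.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:easy}, it suffices to build a linear observer of gain at most $C_n\gamma$ for each finite $\gamma>\gamma_0$.

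We start from the zero kernel. On an $n$-persistent interval, the vectors $x^{v_i}(t)$ form a basis of $\mathbb{R}^n$. If $w\in\Z_t$ and $\|w\|_t\le1$, the coordinates of $x^w(t)$ in this basis lie in $[-1,1]$ by \eqref{eq:pers}. The residual is thus at most $\sum_i|z^{v_i}(t)|$, whose integral over the interval is at most $(3^n-1)\gamma$. So $\mathsf{H}(n,3^n\gamma)$ holds. Applying Proposition \ref{prop:step} for $m=n-1,\ldots,0$ gives $\mathsf{H}(0,K)$ with $K=34^n3^{n(n+1)/2}\gamma$.

Let $\phi$ be the corresponding kernel. Every interval is $0$-persistent, so $\|\rho_\phi\|\le K$. By \eqref{eq:dom} and Tonelli's theorem, the seminorms
\[
  P_t(w):=\int_{[0,t)}\big(\phi(t,s)+\rho_\phi(t)\big)|w(s)|\d\mu(s)
\]
satisfy $|z^w(t)|\le P_t(w)$ on $\Z_t$, and $\int P_t(w)\d\mu(t)\le2K\|w\|$ for all $w$.

Let $Y_t$ be the closure of $\{z^w(t):w\in\Z_t,\ P_t(w)\le1\}$ and let $\alpha_i(t):=\max_{\zeta\in Y_t}|\zeta_i|$. The set $Y_t$ lies in the unit ball of the $1$-norm and spans a space of dimension at most $n$. Choose in $Y_t$ a basis of this space with maximal volume. By Cramer's rule, all the points of $Y_t$ have coordinates in $[-1,1]$ in this basis. It follows that $\sum_i\alpha_i(t)\le n$.

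By the Hahn--Banach theorem, the functional $w\mapsto z_i^w(t)$ on $\Z_t$ extends to a linear functional $G_{t,i}$ on all inputs with $|G_{t,i}(w)|\le\alpha_i(t)P_t(w)$. The difference $z_i^w(t)-G_{t,i}(w)$ vanishes on $\Z_t$. It is therefore a linear function $H_{t,i}(y^w)$ of the measurement on $[0,t)$. Fix one such extension for each history and define
\begin{equation}\label{eq:obs}
  z_i^\pm(t):=H_{t,i}(y)+G_{t,i}\Big(\frac{w^++w^-}{2}\Big)\pm\alpha_i(t)P_t\Big(\frac{w^+-w^-}{2}\Big).
\end{equation}
These bounds frame $z_i(t)$. They are linear in the data because $|\delta|=\mathds{1}^T\delta$ for $\delta\ge0$. Their gain is at most $2nK=C_n\gamma$.
\end{proof}

\begin{remark}
The constant $C_n$ does not depend on the numbers of disturbances, measurements, outputs or modes, nor on the dwell-times or the size of the matrices. Since \eqref{eq:silent} also holds for observers that know the whole schedule in advance, such knowledge improves the gain by a factor of at most $C_n$. On the other hand, \eqref{eq:obs} uses the entire past, and $H_{t,i}$ may differentiate noise-free measurements. No finite-dimensional realization is claimed.
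\end{remark}

\section{The price of linearity under range and minimum dwell-time}\label{sec:gap}

We now show that a loss growing with $n$ is unavoidable, already for impulsive systems with constant matrices. The construction is first given in discrete time.

\subsection{A switched discrete-time system}

Let $d\ge1$ and $N:=3d+3$. The state consists of a ring of scalar cells $r_i$, with $i$ taken modulo $N$, and of five scalars $a_1,b_1,a_2,b_2,c$. Step $k$ is governed by a gate $u_k\in[0,1]$, which the observer learns at that step. With the superscript $+$ on a state denoting its updated value, the equations are
\begin{equation}\label{eq:ring}
\begin{aligned}
 &y(k)=u_k(r_k-r_{k+1}-r_{k+2}+r_{k+3}),\qquad z(k)=c,\\
 &c^+=u_k(r_k-r_{k+1}),\qquad a_1^+=u_k(r_k+r_{k+1}),\qquad b_1^+=u_k(r_{k+2}+r_{k+3}),\\
 &a_2^+=a_1,\qquad b_2^+=b_1,\qquad r_i^+=(1-u_k)r_i\quad(i=k,\ldots,k+3),\\
 &r_{k-2}^+=r_{k-2}+(1-u_k)a_2+u_kb_2+w(k).
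\end{aligned}
\end{equation}
The other cells are unchanged.

Opening the gate withdraws two pairs of cells. The output $c$ can then be bounded by using the first pair or, thanks to the measurement, the second pair. One step after this bound is issued, the sum of one pair returns to the ring and the other is discarded. A linear observer must decide how much to rely on each pair before it knows which one survives. A nonlinear observer can simply use the less uncertain pair.

\begin{lemma}\label{lem:upper}
There are two finite-dimensional linear interval observers for \eqref{eq:ring} whose intersection has gain at most $1$ for arbitrary gates $u_k\in[0,1]$.
\end{lemma}
\begin{proof}
By subtracting a copy of \eqref{eq:ring} driven by $(w^++w^-)/2$, we may assume that $w^\pm=\pm\delta$. The equations for $r_i,a_1,b_1,a_2,b_2$ have nonnegative coefficients. The absolute values of these states are thus bounded by the states $\hat r_i,\hat a_1,\hat b_1,\hat a_2,\hat b_2$ of a copy driven by $\delta$. At step $k$, we have
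\[
  |z(k)|\le\hat a_1(k)\quad\text{and}\quad|z(k)-y(k-1)|\le\hat b_1(k),
\]
with $y(0):=0$. These are the two observers. Their intersection has half-width at most
\[
 \min\{\hat a_1(k),\hat b_1(k)\}=\min\{\hat a_2(k+1),\hat b_2(k+1)\}.
\]
The function $V:=\sum_i\hat r_i+\hat a_1+\hat b_1+\hat a_2+\hat b_2$ is nonnegative, initially zero, and satisfies
\begin{equation}\label{eq:V}
  V^+-V=\delta(k)-u_k\hat a_2-(1-u_k)\hat b_2\le\delta(k)-\min\{\hat a_2,\hat b_2\}.
\end{equation}
Summing over $k$ proves the result.
\end{proof}

\begin{lemma}\label{lem:lower}
Every linear interval observer for \eqref{eq:ring} has gain at least $d/2$, even if $u_k\in\{0,1\}$ and only the first $H:=2N4^d$ steps are counted.
\end{lemma}
\begin{proof}
Let $R_k(\delta)\ge0$ be the half-width at step $k$ for the data $y=0$, $w^\pm=\pm\delta$. It is additive in $\delta$ and does not depend on the gates after step $k$. At a given moment, call a set $P$ of $2^l$ past steps a \emph{packet of level $l$ in cell $i$} if
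\begin{enumerate}[(i)]
\item the input $1_P$ has been silent so far, and its current state is $2^l$ in cell $i$ and zero in every other coordinate;
\item the sum of $R_k(1_P)$ over the past steps $k$ is at least $l2^{l-1}$.
\end{enumerate}
A packet remains a packet as long as the gate is not opened on its cell.

We prove the following by induction on $l$. If $i\ge0$ and $i+3l\le3d$, then any finite sequence of gates can be extended by at most $H_l$ binary gates so as to create a packet of level $l$ in cell $i$, made of new steps, without opening the gate on the cells $0,\ldots,i-1$. Here $H_0:=N$ and $H_{l+1}:=4H_l+N+2$.

For $l=0$, keep the gate closed through a step $k\equiv i+2$ modulo $N$, and take $P=\{k\}$.

To pass from $l$ to $l+1$, create successively packets $P_1,\ldots,P_4$ of level $l$ in the cells $i,\ldots,i+3$. They are pairwise disjoint. Wait with the gate closed for a step $k\equiv i$, and set $u_k=1$ and $u_{k+1}=0$. The input $1_{P_1}-1_{P_2}+1_{P_3}-1_{P_4}$ is still silent and gives $z(k+1)=2^{l+1}$. By \eqref{eq:silent} and additivity,
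\[
  R_{k+1}(1_{P_1\cup P_2})+R_{k+1}(1_{P_3\cup P_4})\ge2^{l+1}.
\]
If the first term is at least $2^l$, set $P:=P_1\cup P_2$ and $u_{k+2}:=0$. Otherwise, set $P:=P_3\cup P_4$ and $u_{k+2}:=1$.

The input $1_P$ puts equal values in the two cells of its pair. It therefore remains silent and leaves $c$ at zero, and step $k+2$ returns the value $2^{l+1}$ to cell $i$. The sum in (ii) is at least $2\cdot l2^{l-1}+2^l=(l+1)2^l$. In these last three steps, the gate is opened only on cells among $i,\ldots,i+5$, and $i+5\le3d+2<N$. This completes the induction.

A packet of level $d$ is obtained within $H_d\le2N4^d$ steps. It satisfies $\sum_kR_k(1_P)\ge(d/2)\|1_P\|$, as required.
\end{proof}

\subsection{Impulsive system result}

\begin{theorem}\label{th:gap}
Let $0<\Tmin<\Tmax$ and $n\ge21$. There is an impulsive system \eqref{eq:syst} of dimension $n$, with constant matrices, scalar signals $w_d,y_d,z_d$ and no continuous-time inputs or outputs, such that:
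\begin{enumerate}[(a)]
\item It is exponentially stable, uniformly over all impulse sequences.
\item The intersection of two finite-dimensional linear interval observers has gain at most $1$ for all impulse sequences.
\item Every linear interval observer has gain at least $(n-20)/7$ under the range dwell-time $[\Tmin,\Tmax]$, and hence under the minimum dwell-time $\Tmin$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $d:=\lfloor n/3\rfloor-6\ge(n-20)/3$. If the cells are indexed relative to $k$, the equations \eqref{eq:ring} depend on $k$ only through the gate. The gate multiplies only five linear functions of the state $\xi\in\mathbb{R}^{N+5}$, namely four cells and $b_2-a_2$. Collect them in $G\xi$. Then \eqref{eq:ring} reads
\[
  \xi^+=J_0\xi+J_1(u_kG\xi)+E_0w(k),\qquad y(k)=C_0(u_kG\xi),\qquad z(k)=c,
\]
with constant matrices. Add two states $\eta,\nu\in\mathbb{R}^5$, let $\omega:=2\pi/(\Tmax-\Tmin)$, and consider the impulsive system
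\[
\begin{aligned}
 &\dot\xi=0,\qquad\dot\eta=\omega\nu,\qquad\dot\nu=-\omega\eta,\\
 &\xi^+=J_0\xi+\tfrac12J_1(G\xi-\eta)+E_0w_d,\qquad\eta^+=G\xi^+,\qquad\nu^+=0,\\
 &y_d=\tfrac12C_0(G\xi-\eta),\qquad z_d=c.
\end{aligned}
\]
Its dimension is $3d+18$. We reach $n$ by adding at most two states with zero derivative that are reset to zero at each impulse. At time $t_k$ we have $\eta=\cos(\omega T_{k-1})G\xi$. The system therefore reproduces \eqref{eq:ring} with
\[
  u_k=\sin^2(\omega T_{k-1}/2).
\]
The gates $0$ and $1$ are both produced by dwell-times in $[\Tmin,\Tmax]$. We fix one dwell-time for each of them when applying Lemma \ref{lem:lower}.

Finally, replace the flow matrix $A$ by $A-\beta I_n$, where $e^{\beta H\Tmax}=7/6$. Multiplying all signals by $e^{\beta t}$ transforms the damped system into the undamped one.

Without damping and disturbance, the computation in \eqref{eq:V} shows that $\sum_i|r_i|+|a_1|+|b_1|+|a_2|+|b_2|$ does not increase after the first impulse. From the second impulse on, the remaining states are bounded by a constant times the value of this sum just after the first one. The undamped transition matrices are thus bounded by an absolute constant, which proves (a).

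Under the same change of variables, the coefficient of $\delta(j)$ in the half-width of a linear observer at step $k$ is multiplied by $e^{-\beta(t_k-t_j)}$ when passing to the damped system. This factor is at most $1$, so Lemma \ref{lem:upper} proves (b). It is at least $6/7$ during the first $H$ steps, so Lemma \ref{lem:lower} gives a gain of at least $3d/7\ge(n-20)/7$. This proves (c).
\end{proof}

\begin{remark}
Statement (c) is unchanged if the observer may use $y_d(k)$ to frame $z_d(k)$, since the gate is closed at the decisive steps. It also holds whenever the half-width $R_k(\delta)$ is merely subadditive in $\delta$. To see this, apply the proof to the linear majorant $\sum_jR_k(1_{\{j\}})\delta(j)$, which dominates $R_k$ on indicator functions and whose gain is no larger.
\end{remark}

\section{The price of linearity for sampled systems}\label{sec:sampled}

We call the system \eqref{eq:syst} \emph{sampled} if it has no continuous-time inputs or outputs, as in Theorem \ref{th:gap}. This class includes all discrete-time switched linear systems. We write $w(k)\in\mathbb{R}^p$, $y(k)$ and $z(k)$ for the discrete-time signals.

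A \emph{representer} of $z_i(k)$ is a vector $g=(g_j)_{j<k}$ such that $z_i^w(k)=\sum_{j<k}g_j^Tw(j)$ on $\Z_{t_k}$. Equivalently, there are vectors $h_j$ such that
\begin{equation}\label{eq:rep}
  z_i^w(k)=\sum_{j<k}\big(h_j^Ty^w(j)+g_j^Tw(j)\big)\quad\text{for all }w.
\end{equation}
A causal choice of representers $g^{k,i}$ defines a linear interval observer with half-widths $\abs(g^{k,i})^T\delta$, where $\delta=(w^+-w^-)/2$. Its gain is the supremum, over all schedules, of the entries of $\sum_{k,i}\abs(g^{k,i})$. Linear programming duality gives
\begin{equation}\label{eq:dual}
  \min_g\ \abs(g)^T\delta=\max\{z_i^w(k):\ w\in\Z_{t_k},\ \abs(w)\le\delta\},
\end{equation}
where $g$ ranges over the representers of $z_i(k)$.

\subsection{Two cases where linearity is free}

\begin{proposition}\label{prop:free}
The following statements hold for a sampled system.
\begin{enumerate}[(a)]
\item For each schedule, there are representers with $\sum_{k,i}\abs(g^{k,i})\le\gopt\mathds{1}$. Hence $\glin=\gopt$ if there is only one schedule, as for constant matrices and a constant dwell-time.
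\item If the $\ell_1$-norms in \eqref{eq:gain} are replaced by $\ell_\infty$-norms, then a linear observer is optimal, for any set of schedules.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), assume that $\gopt<\infty$. By \eqref{eq:silent} and \eqref{eq:dual}, on any finite horizon,
\[
 \max_{\delta\ge0,\ \|\delta\|=1}\ \min_{(g^{k,i})}\ \sum_{k,i}\abs(g^{k,i})^T\delta\le\gopt .
\]
The objective is convex in the representers and linear in $\delta$, so the minimax theorem gives the claim on that horizon. The resulting representers are bounded, and a diagonal extraction removes the horizon.

For (b), choose a minimizer in \eqref{eq:dual} with $\delta=\mathds{1}$. This choice is causal, and by \eqref{eq:silent} no observer has a smaller $\ell_\infty$-gain.
\end{proof}

The loss in Theorem \ref{th:gap} thus comes from the combination of the $\ell_1$ criterion with the uncertainty on the future impulse times.

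\subsection{A sharp logarithmic bound}

\begin{theorem}\label{th:log}
Consider a sampled system and assume that, for some $\varepsilon,\Gamma>0$:
\begin{enumerate}[(i)]
\item $w=\col(w',v)$ with $v\in\mathbb{R}^n$, $E_d=[E'\ \ \varepsilon I_n]$ and $F_d=[F'\ \ 0]$;
\item there is an estimate $\hat x_k$, linear in $y(1),\ldots,y(k)$ and determined by the history at $t_k$, whose error $e_k:=x(t_k^+)-\hat x_k$ satisfies $\sum_k|e_k|\le\Gamma\|w\|$ for all schedules and inputs.
\end{enumerate}
Then, with $\kappa:=\lceil\Gamma/\varepsilon\rceil$,
\begin{equation}\label{eq:log}
  \glin\le8\ln(6p\kappa)\,\gopt .
\end{equation}
Conversely, for each range $0<\Tmin<\Tmax$ there are a constant $c_0>0$ and impulsive systems with constant matrices that satisfy (i) and (ii), with $\kappa$ arbitrarily large, such that $\gopt\le1$ and $\glin\ge c_0\ln(6p\kappa)$.
\end{theorem}
\begin{proof}
Fix a finite $\gamma>\gopt$ and divide the steps into consecutive blocks of length $\kappa$. Let $B$ be a block and $B'$ the preceding one, empty if $B$ is the first. For $k\in B$, call $(a,b)$ a \emph{local representer} of $z_i(k)$ if
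\begin{equation}\label{eq:local}
  z_i^w(k)=\sum_{s\in B'\cup B,\ s<k}a_s^Tw(s)+\frac1\Gamma\sum_{j\in B'}b_j^Te_j\quad\text{for all }w\in\Z_{t_k}.
\end{equation}
Padded with zeros, all these vectors lie in a common space of dimension $m\le3p\kappa$. The set of local representers is known at time $t_k$.

\emph{Step 1: good local representers exist.} Take the representers of Proposition \ref{prop:free}(a), and let $g_j^v$ be the part of $g_j$ that multiplies $v(j)$. For $j\in B'$, apply \eqref{eq:rep} to the input that is zero before step $j$, equals $\col(0,x^w(t_j^+)/\varepsilon)$ at step $j$, and equals $w$ afterwards. For $w\in\Z_{t_k}$, this input is silent and $x^w(t_j^+)=e_j$. Hence
\[
  z_i^w(k)=\sum_{j<s<k}g_s^Tw(s)+\varepsilon^{-1}(g_j^v)^Te_j .
\]
Averaging over $j\in B'$ gives a local representer with $\abs(a_s)\le\abs(g_s)$ and $b_j=\Gamma(\kappa\varepsilon)^{-1}g_j^v$. In the first block, take $a=g$. Since $\Gamma\le\kappa\varepsilon$, the vectors $o^{k,i}:=\abs(a,b)/\gamma$ satisfy $\sum_{k\in B,\,i}o^{k,i}\le\mathds{1}$. They may depend on the future of the schedule.

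\emph{Step 2: a causal choice.} We use the potential of \cite{Aspnes}. At the beginning of $B$, set $\ell:=0\in\mathbb{R}^m$. For each $(k,i)$ in turn, choose the local representer that minimizes
\[
 \Psi\big(\ell+\abs(a,b)/\gamma\big),\qquad \Psi(\ell):=\sum_{r=1}^m(3/2)^{\ell_r},
\]
and add $\abs(a,b)/\gamma$ to $\ell$. Let $\bar\ell$ be the final value of $\ell$. We have $(3/2)^o-1\le o/2$ on $[0,1]$. Comparison with Step 1 therefore shows that each choice increases $\Psi$ by at most $\frac12\sum_r(3/2)^{\bar\ell_r}o_r^{k,i}$. Summing gives $\Psi(\bar\ell)-m\le\Psi(\bar\ell)/2$. All the entries of $\bar\ell$ are then at most $L:=\log_{3/2}(6p\kappa)$.

Expanding each $e_j$ in \eqref{eq:local} as a linear function of $w$ yields causal representers. An entry of $w$ appears in the first sum for at most two blocks, which contributes at most $2L\gamma$ to the gain. Each $e_j$ appears for one block only, so by (ii) the second sum contributes at most $L\gamma$. Since $3/\ln(3/2)<8$, this proves \eqref{eq:log}.

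\emph{Step 3: the converse.} Add the noise $\varepsilon v$, with $\varepsilon\le1$, to the jump map of the system in Theorem \ref{th:gap}, so that $p=n+1$. Its transition matrices are bounded by an absolute constant times $e^{-\beta(t-s)}$. Hence (ii) holds with $\hat x_k=0$ and some $\Gamma$ of order $1/(\beta\Tmin)=2^{\Theta(n)}$.

The effect of $v$ on $y$ and $z$ is covered by adding, to both half-widths in Lemma \ref{lem:upper}, a linear function of the bounds on $v$ with gain $O(\varepsilon\Gamma)$. If $\varepsilon$ is a small enough constant times $1/\Gamma$, the intersection still has gain at most $1$, and $\kappa=2^{\Theta(n)}$. Taking zero bounds on $v$ shows that $\glin\ge(n-20)/7$, which is at least a constant times $\ln(6p\kappa)$.
\end{proof}

\section{Future works}

Theorems \ref{th:exist} and \ref{th:gap} place the largest price of linearity in dimension $n$ between $(n-20)/7$ and $2^{O(n^2)}$. We have not closed this gap, and we conjecture that the price is polynomial in $n$. By Theorem \ref{th:log}, a sampled counterexample satisfying its assumptions would need a superpolynomial value of $\ln(p\kappa)$.

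It is also open whether the observer of Theorem \ref{th:exist} can be given an order that depends only on $n$, and whether Theorem \ref{th:log} has an analogue for continuous-time disturbances. On the design side, Theorem \ref{th:gap} shows that two linear observers can each perform poorly while their intersection performs well. Conditions for optimizing the members of such a bundle jointly would therefore be worth developing.

\end{document}
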